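\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\J}{\mathcal{J}}

\title{Fully Adaptive Hashing for Pairwise Summations\\ with Optimal Update Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We present Renew-Hash, a dynamic data structure that estimates $\frac{1}{|X|}\sum_{x\in X}w(x,q)$ within a factor $1\pm\epsilon$ whenever this average is at least $\tau$. It is built from a multi-resolution hashing-based estimator with relative variance $V$. The Adam-Hash structure of Qin, Reddy, Song, Xu and Zhuo tolerates adaptive queries using about $d\epsilon^{-2}V(\tau)$ hash evaluations per query and per update, provided that $w$ is Lipschitz on the unit sphere of $\mathbb{R}^d$. Renew-Hash needs no assumption on dimension or smoothness, and it tolerates adaptive insertions and deletions as well. For any $T\ge V(\tau)$ and $n$ data points, it uses $\Ot(\epsilon^{-2}T)$ evaluations per query and $\Ot(V(\epsilon\tau\sqrt{nT}))$ per update, in the worst case. For the usual $V(z)\approx z^{-1/2}$ and $n\ge\epsilon^{-2}\tau^{-1}$, the update cost falls from $d\epsilon^{-2}\tau^{-1/2}$ to $\tau^{-1/8}$. For constant $\epsilon$, we prove that this trade-off is optimal up to logarithmic factors among data structures that use the estimator as a black box.
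\end{abstract}

\section{Introduction}

Let $X$ be a dataset of $n$ points and let $w$ be a function of two points with values in $[0,1]$. Pairwise summation estimation (PSE) asks for a data structure that, on a query $q$, approximates
\[
\mu_X(q):=\frac1n\sum_{x\in X}w(x,q).
\]
Kernel densities and the normalizers of softmax layers both have this form. If $\mu_X(q)\ge\tau$, uniform sampling achieves relative error $\epsilon$ with about $\epsilon^{-2}\tau^{-1}$ samples. Hashing-based estimators (HBE) \cite{cs17,cs19} sample from the hash bucket of $q$ instead. They need about $\epsilon^{-2}V(\tau)$ samples of cost $C$ each, where typically $V(\tau)\approx\tau^{-1/2}$.

\subsection{The Need for Fully Adaptive PSE}

When PSE runs inside an iterative algorithm, later inputs depend on earlier answers. The main theorem of Qin, Reddy, Song, Xu and Zhuo \cite{qrs22} addresses this for $k$-Lipschitz functions on the unit sphere of $\mathbb{R}^d$. Their structure, Adam-Hash, spends time
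\[
O\big(\epsilon^{-2}V(\tau)\,C\log(1/\delta)\cdot\log((10k/\epsilon\tau)^d/\delta)\big)
\]
on each query and each update, and $n$ times as much on initialization.

This leaves three problems. First, the proof takes a union bound over a net of queries, which costs a factor $d$ and needs smoothness. Second, that union bound is for a fixed dataset, so it does not cover updates that depend on earlier answers. Such updates occur in training, where the data points are the weights being learned. Third, an update is as slow as a query.

\subsection{Our Proposal: Renew-Hash}

We solve the following version of the problem.

\begin{definition}[Fully adaptive PSE]\label{def:problem}
An adversary chooses an initial multiset $X$ and then issues operations \textsc{InsertX}$(x)$, \textsc{DeleteX}$(x)$ and \textsc{Query}$(q)$, keeping $X$ nonempty. Each operation may depend arbitrarily on all earlier answers. The initial size plus the number of operations is at most $N$. An answer $\widehat Z$ is \emph{correct} if
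\[
|\widehat Z-\mu_X(q)|\le\epsilon\max\{\mu_X(q),\tau\}.
\]
With probability at least $1-\delta$, all answers must be correct.
\end{definition}

To flag small sums as in \cite{qrs22}, replace answers below $(1-\epsilon)\tau$ by $0$. This keeps the guarantee for $\mu_X(q)\ge\tau$ and returns $0$ for $\mu_X(q)<(1-2\epsilon)\tau$.

\textbf{Technical contributions.}
\begin{itemize}
\item For every $T\ge V(\tau)$, we solve fully adaptive PSE with query time $\Ot(\epsilon^{-2}TC)$ and worst-case update time $\Ot(V(\epsilon\tau\sqrt{nT})\,C)$ (Theorem~\ref{thm:main}(a)).
\item If the updates are fixed in advance and $w$ is Lipschitz, a variant has update time about $V(\epsilon^2\tau n/d)\,C$ (Theorem~\ref{thm:main}(b)).
\item For constant $\epsilon$, no black-box construction beats Theorem~\ref{thm:main} by more than logarithmic factors (Theorem~\ref{thm:lower}).
\item For log-convex functions of the inner product, the class treated in \cite{cs19}, we also lower the query exponent of \cite{qrs22} from $1/2$ to $1/4$, with update exponent $9/40$ (Corollary~\ref{cor:convex}).
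\end{itemize}

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\hline
 & Query & Update & Adaptive updates & Needs Lipschitz $w$\\ \hline
\cite{qrs22} & $d\epsilon^{-2}\tau^{-1/2}$ & $d\epsilon^{-2}\tau^{-1/2}$ & no & yes\\
Theorem~\ref{thm:main}(a) & $\epsilon^{-2}\tau^{-1/2}$ & $\tau^{-1/8}$ & yes & no\\
Theorem~\ref{thm:main}(b) & $\epsilon^{-2}\tau^{-1/2}$ & $\sqrt d$ & no & yes\\ \hline
\end{tabular}
\caption{Times in units of $C$ for $V(z)=\Theta(z^{-1/2})$, without logarithmic factors. We take $n\ge\epsilon^{-2}\tau^{-1}$, the range in which uniform sampling is no slower than a scan.}
\end{table}

Our bounds carry factors polylogarithmic in $N$ and polynomial in the number of hashing schemes, which is constant or polylogarithmic in the known constructions. So the general query bound is a gain only when $d$ exceeds these factors.

\paragraph{Roadmap.}
Section~\ref{sec:related} discusses earlier work, Section~\ref{sec:overview} explains the ideas, and Section~\ref{sec:prelim} fixes definitions. Sections~\ref{sec:sampler} and~\ref{sec:coins} develop the two components of Renew-Hash, and Section~\ref{sec:main} assembles them. Section~\ref{sec:convex} treats log-convex functions. The lower bound is in Section~\ref{sec:lower}.

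\section{Related Work}\label{sec:related}

\paragraph{Pairwise summation estimation}
HBE and their multi-resolution form are due to Charikar and Siminelakis \cite{cs17,cs19}. Backurs, Indyk and Wagner \cite{biw19} showed that, without adaptivity, each table need only hold a random subset of the data. Charikar, Kapralov, Nouri and Siminelakis \cite{ckns20} keep one subsample per geometric level of $w$ and recover its relevant points by hashing. We use this layout, and Section~\ref{sec:convex} follows their balancing of parameters. For the Gaussian kernel on static data they obtain query exponent $1/4$, and $0.173$ with data-dependent hashing. We do not improve static exponents for particular kernels. Dynamic versions of their data-independent structure appear in \cite{lsx22,lms25}. The one in \cite{lsx22} has exponent $1/4$ for both queries and updates, and handles adaptive queries by a net.

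\paragraph{Adaptive queries}
Net arguments \cite{cn20,qrs22,csw23} keep about $d$ copies of a data structure. Arguments from differential privacy \cite{hkm20,bkm22,csw23} keep about $\sqrt Q$ copies for $Q$ queries. Andoni, Haris, Kelman and Onak \cite{ahko26} observed that fair near neighbor sampling \cite{ahm22} is robust, because its output distribution does not depend on the hash functions. We apply their observation to a sampler based on the union sampling method of Karp, Luby and Madras \cite{klm89}.

\paragraph{Adaptive data analysis}
Section~\ref{sec:coins} is an instance of the principle that privacy implies generalization \cite{dfh15}. Its proof uses posterior distributions, in the spirit of \cite{rrst16,jln20}. We also draw on stability from subsampling \cite{b23}, per-element privacy accounting \cite{fz21,css25}, and the proactive resampling used for dynamic graphs \cite{bbg22}. Our attack adapts interactive fingerprinting codes \cite{hu14,su15}. Beimel et al.\ \cite{bkm22} earlier used hardness of adaptive data analysis to separate adaptive from oblivious dynamic algorithms.

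\section{Technique Overview}\label{sec:overview}

In this overview $\epsilon$ is constant and $\mu_X(q)\approx\tau$. Points with $w(x,q)\le T\tau$ are handled by $T$ fresh uniform samples. For each larger weight $z$, we keep a hidden sample of $X$ at some rate $\theta$ and store it in about $V(z)$ hash tables. This costs $\theta V(z)$ per update. The adversary could try to learn either the hash functions or the sample.

To protect the hash functions, we release only a Poisson count whose mean is a weighted sum over the sample. As long as every relevant sampled point is found in some bucket, the distribution of this count is exactly independent of the hash functions.

To protect the sample, we redraw parts of it. One sampled point of weight $z$ shifts the mean of the count by about $a=z/(\theta n\tau)$, so a query leaks about $a^2$ units of information about its coin. We cannot list the affected points, because most of them are not in the tables. But a query can inspect $T$ random points and redraw the coins of those that are affected. Each coin then takes part in about $n/T$ queries, which is safe if $a^2n/T\ll1$. Hence $\theta\approx z/(\tau\sqrt{nT})$ suffices. The cost $\min\{1,\theta\}V(z)$ is largest at $z=\tau\sqrt{nT}$.

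The lower bound hides $m\approx\sqrt{n/T}$ points of this same weight. A fingerprinting attack with $O(m^2)$ queries defeats any algorithm that has located few of them. Those queries leave too little time to scan the dataset, so the points must be located during preprocessing, by hashing.

\section{Preliminary}\label{sec:prelim}

\paragraph{Notation.}
Points lie in an arbitrary set $\mathcal U$, and $w:\mathcal U\times\mathcal U\to[0,1]$. Copies of a point in $X$ are separate items, and $n$ is the current size of $X$. We take $\epsilon,\delta\in(0,0.1)$. We assume $\tau<1$ is a power of $1/2$, since rounding it down changes our bounds by constant factors. For a large absolute constant $c_0$, put
\[
K=N(1+\log_2(1/\tau)),\qquad L=\lceil c_0\ln(K/\delta)\rceil,\qquad \Lambda=(1000L/\epsilon)^2 .
\]
We use a real RAM that can draw uniform, binomial and Poisson variables.

\paragraph{Hashing schemes.}
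A hashing scheme is a distribution over pairs $(h,h')$ of functions on $\mathcal U$. We write $x\sim q$ if $h(x)=h'(q)$. The \emph{bucket} of $q$ consists of the stored points $x$ with $x\sim q$. We are given schemes $\mathcal H_1,\dots,\mathcal H_G$ with collision probabilities $p_g(x,q)$. Their \emph{complexity} $C$ bounds the time to draw or evaluate a hash function, compare two hash values, or evaluate $w$. The notation $\Ot$ hides factors polynomial in $G$, $L$ and $\log(1/\tau)$.

\begin{definition}[Multi-resolution HBE \cite{cs17,cs19}]\label{def:hbe}
Let $w=\sum_g w_g$, where $w_g\ge0$, and $p_g>0$ wherever $w_g>0$. Draw a pair from each $\mathcal H_g$, let $A_g\subseteq X$ be the bucket of $q$, and let $y_g$ be uniform in $A_g$. The estimator is
\[
Z=\frac1n\sum_{g:A_g\neq\emptyset}\frac{w_g(y_g,q)}{p_g(y_g,q)}\,|A_g| .
\]
It is \emph{$V$-bounded} if $\E[Z^2]\le\mu^2V(\mu)$ for all $X$ and $q$ with $\mu=\mu_X(q)>0$.
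\end{definition}

We assume that $V\ge1$ is non-increasing and that $zV(z)$ is non-decreasing, and we set $V(z)=V(1)$ for $z>1$. This covers $V(z)=Mz^{-\gamma}$ for all $M\ge1$ and $\gamma\in[0,1]$. We need one concentration inequality.

\begin{fact}\label{fac:conc}
Let $W_1,W_2,\dots$ be a finite adapted sequence. Suppose that, given the past, $W_t$ is Bernoulli or Poisson with mean $m_t$, and that $z_t\in[0,1]$ is determined by the past. For $s\in(0,1]$ and $u>0$, with probability at least $1-2e^{-u}$,
\[
\Big|\sum_t z_t(W_t-m_t)\Big|\le s\sum_t z_t^2m_t+u/s .
\]
\end{fact}
\begin{proof}
For $|v|\le1$, the conditional mean of $e^{v(W_t-m_t)}$ is at most $e^{m_t(e^v-1-v)}\le e^{m_tv^2}$. So $\exp(\pm s\sum z_t(W_t-m_t)-s^2\sum z_t^2m_t)$ is a supermartingale. Apply Markov's inequality.
\end{proof}
Unless stated otherwise, we use $u=L$.

\section{Dynamic Exact Sampling from Hash Tables}\label{sec:sampler}

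This section builds the index that stores each sample. For a scheme $\mathcal H_g$ and points $x,q$, the two \emph{load functions} are
\[
f(y)=\Pr[y\sim q]\qquad\text{and}\qquad f(y)=\Pr[y\sim q\mid x\sim q].
\]

\begin{theorem}[Exact sampler]\label{thm:sampler}
Let $1\le P\le1/\tau$. There is an index for a set $S$ that takes time $\Ot(PC)$ to create and per insertion or deletion. It supports \textsc{Sample}$(q,\Delta,\lambda,a)$, where $\Delta,\lambda>0$ and $a:S\to[0,\lambda]$ is computable in time $O(C)$. The hash functions, $S$, $q$ and $\Delta$ determine a set of \emph{covered} points, and the following hold.
\begin{itemize}
\item[(i)] If every $x$ with $a(x)>0$ is covered, then given the state of the index, the output has law $\Poi(\sum_{x\in S}a(x))$.
\item[(ii)] Fix $S,q,\Delta$ and $x\in S$. Suppose some scheme has $p:=p_g(x,q)\ge1/P$ and a load function with $\sum_{y\in S}f(y)\le p\Delta$. Then $x$ is covered with probability at least $1-e^{-L}$.
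\item[(iii)] In any state, \textsc{Sample} takes time $\Ot((P+\lambda\Delta+P\sum_{x\in S}a(x))C)$ with probability at least $1-2e^{-L}$.
\end{itemize}
\end{theorem}
\begin{proof}
Parts (i) and (ii) are Lemmas~\ref{lem:law} and~\ref{lem:cover}. The time bounds are Lemma~\ref{lem:sampletime}.
\end{proof}

For each scheme, the index has $L$ \emph{blocks} of $\lceil4P\rceil$ independent hash tables. Every table stores all of $S$. We use balanced search trees, so a bucket supports size queries, membership tests and uniform sampling in time $O(\log N)$.

\begin{algorithm}[ht]
\caption{Exact sampler}\label{alg:sample}
\begin{algorithmic}[1]
\Procedure{Sample}{$q,\Delta,\lambda,a$}
\For{each block, in which the buckets of $q$ have sizes $b_1,b_2,\dots$}
\State Call bucket $r$ \emph{active} if $b_r\le20\Delta/r$ or $b_1+\dots+b_r\le20\Delta$
\EndFor
\State List all active buckets as $A_1,\dots,A_H$, and set $Y\gets0$ \Comment{Their points are \emph{covered}}
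\For{$i=1\to H$}
\For{each of $\Poi(\lambda|A_i|)$ independent uniform draws $x\in A_i$}
\State With probability $1-a(x)/\lambda$, skip this draw
\State Test whether $x$ lies in $A_{i-1},A_{i-2},\dots,A_1$, stopping at the first success
\If{no test succeeds} $Y\gets Y+1$ \EndIf
\EndFor
\EndFor
\State \Return $Y$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Correctness of Sample}

\begin{lemma}[Output law]\label{lem:law}
Theorem~\ref{thm:sampler}(i) holds.
\end{lemma}
\begin{proof}
By Poisson thinning, the number of unskipped draws of $x\in A_i$ from $A_i$ is $\Poi(a(x))$, independently over pairs $(i,x)$. These draws are counted exactly when $A_i$ is the first active bucket containing $x$.
\end{proof}

\begin{lemma}[Covering]\label{lem:cover}
Theorem~\ref{thm:sampler}(ii) holds.
\end{lemma}
\begin{proof}
Consider the first $R=\lceil4/p\rceil\le5/p$ tables of one block of $\mathcal H_g$.

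Suppose $f$ is the unconditional load function. Then $\E[b_1+\dots+b_R]\le5\Delta$, so all $R$ buckets are active with probability at least $3/4$. With probability at least $1-e^{-4}$, one of them contains $x$.

Suppose $f$ is the conditional load function. By Markov's inequality, each table independently has $x\sim q$ and $b_r\le2p\Delta\le10\Delta/R$ with probability at least $p/2$. Such a bucket is active, and one exists with probability at least $1-e^{-2}$.

In both cases the block fails to cover $x$ with probability less than $1/e$. The $L$ blocks are independent.
\end{proof}

\subsection{Running Time}

\begin{lemma}[Sampler time]\label{lem:sampletime}
The time bounds of Theorem~\ref{thm:sampler} hold.
\end{lemma}
\begin{proof}
There are $\Ot(P)$ tables. This bounds the cost of creation, of updates, and of listing the active buckets. The active buckets of a block have total size at most $20\Delta(2+\ln\lceil4P\rceil)$, so the expected number of draws is $\Ot(\lambda\Delta)$.

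Suppose $x$ lies in the active buckets numbered $i_1<i_2<\cdots$, and put $i_0=0$. An unskipped draw of $x$ from $A_{i_r}$ makes at most $i_r-i_{r-1}$ tests. These gaps sum to at most $H$, so the expected number of tests is at most $H\sum_xa(x)$. One draw costs at most $\Ot(PC)$, and the numbers of draws of each kind are independent Poisson variables. Fact~\ref{fac:conc} with $s=1$, applied to the rescaled costs, gives (iii).
\end{proof}

\section{Hidden Samples under Adaptive Queries}\label{sec:coins}

A \emph{coin process} has a bounded number of steps, each of one of three kinds.
\begin{enumerate}
\item Create a hidden coin $B_i\sim\mathrm{Bernoulli}(\theta_i)$.
\item Publish a discrete random variable.
\item Publish $Y_t\sim\Poi(m_t^0+\sum_ia_{t,i}B_i)$, where $m_t^0\ge\Lambda$ and $a_{t,i}\in[0,1]$. Coins not yet created have $a_{t,i}=0$.
\end{enumerate}
Each step uses fresh randomness. Its kind and its parameters are determined by the values published before it. The \emph{transcript} $\Pi$ is the list of all published values.

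\begin{theorem}[Hidden coins stay representative]\label{thm:coins}
Suppose a coin process creates at most $I$ coins, and $\Pr[\sum_ta_{t,i}^2>2L]\le e^{-L}$ for every $i$. Let $f_i\in[0,1]$ be any functions of $\Pi$. Then with probability at least $1-5Ie^{-L}$,
\begin{equation}\label{eq:coins}
\Big|\sum_if_i(B_i-\theta_i)\Big|\le\frac{\epsilon}{32}\Big(\sum_if_i\theta_i+\Lambda\Big).
\end{equation}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:onecoin} controls the posterior of each coin, and Lemma~\ref{lem:allcoins} deduces \eqref{eq:coins}.
\end{proof}

By adding coins of bias $0$ at the end, we may assume there are exactly $I$ coins. Put $\gamma=7L/\sqrt\Lambda=7\epsilon/1000$.

\subsection{A Single Coin}

\begin{lemma}\label{lem:onecoin}
Let $\pi_i^*=\Pr[B_i=1\mid\Pi,(B_{i'})_{i'\ne i}]$. Then $|\pi_i^*-\theta_i|\le2\gamma\theta_i$ with probability at least $1-3e^{-L}$.
\end{lemma}
\begin{proof}
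Write $a_t=a_{t,i}$ and $m_t=m_t^0+\sum_{i'\ne i}a_{t,i'}B_{i'}\ge\Lambda$. The mean of $Y_t$ is $\bar m_t=m_t+a_tB_i\le2m_t$. The transcript fixes all parameters. So the joint probability of a transcript and a coin vector is a product of Bernoulli factors, Poisson factors, and factors that do not involve the coins. Bayes' rule gives
\[
\pi_i^*=\frac{\theta_ie^{\ell}}{\theta_ie^{\ell}+1-\theta_i},\qquad\text{where}\quad \ell=\sum_t(v_tY_t-a_t),\quad v_t=\ln(1+a_t/m_t).
\]
It therefore suffices to show that $|\ell|\le\gamma$. Split
\[
\ell=\sum_t(v_t\bar m_t-a_t)+\sum_tv_t(Y_t-\bar m_t).
\]
Since $y-y^2/2\le\ln(1+y)\le y$ for $y\ge0$, we have $|v_t\bar m_t-a_t|\le a_t^2/\Lambda$. For the second sum, apply Fact~\ref{fac:conc} to the full history, including the coins, with $z_t=\Lambda v_t\le1$ and $s=1/\sqrt\Lambda$. Here $z_t^2\bar m_t\le2\Lambda a_t^2$. So with probability at least $1-2e^{-L}$,
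\[
|\ell|\le\frac{\sum_ta_t^2}{\Lambda}+\frac{2\sum_ta_t^2+L}{\sqrt\Lambda}.
\]
This is at most $\gamma$ when $\sum_ta_t^2\le2L$.
\end{proof}

\subsection{From One Coin to Weighted Sums}

\begin{lemma}\label{lem:allcoins}
Inequality \eqref{eq:coins} holds with probability at least $1-5Ie^{-L}$.
\end{lemma}
\begin{proof}
Reveal $\Pi$ first, and then $B_1,B_2,\dots$ in order. Given $(\Pi,B_1,\dots,B_{i-1})$, let $\pi_i$ be the probability that $B_i=1$, and let $\xi_i$ be the probability that the conclusion of Lemma~\ref{lem:onecoin} fails. By the tower rule, $\pi_i$ is the conditional mean of $\pi_i^*$. Hence $|\pi_i-\theta_i|\le2\gamma\theta_i+\xi_i$. By Markov's inequality, $\sum_i\xi_i\le1$ except with probability $3Ie^{-L}$.

Let $F=\sum_if_i\theta_i$ and $F'=\sum_if_i\pi_i$. On the above event, $|F'-F|\le2\gamma F+1$. The $f_i$ are known once $\Pi$ is revealed. So Fact~\ref{fac:conc} with $s=\gamma$ gives $|\sum_if_iB_i-F'|\le\gamma F'+L/\gamma$, except with probability $2e^{-L}$. Together,
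\[
\Big|\sum_if_iB_i-F\Big|\le4\gamma F+2+L/\gamma\le4\gamma(F+\Lambda)\le\frac{\epsilon}{32}(F+\Lambda),
\]
where the second step uses $\gamma^2\Lambda=49L^2$.
\end{proof}

\section{Renew-Hash: Fully Adaptive and Dynamic HBE}\label{sec:main}

\begin{theorem}[Main result]\label{thm:main}
Suppose $w$ has a $V$-bounded multi-resolution HBE of complexity $C$, and let $T\ge V(\tau)$.

\emph{(a)} Let $U(n)=V(\max\{\tau T,\ \epsilon\tau\sqrt{nT}\})$. There is a data structure for fully adaptive PSE with the following operations.
\begin{itemize}
\item \textsc{Initialize} takes time $\Ot((nU(n)+\epsilon^{-2}T)\,C)$.
\item \textsc{Query} takes time $\Ot(\epsilon^{-2}TC)$.
\item \textsc{InsertX} and \textsc{DeleteX} take time $\Ot(U(n)\,C)$.
\end{itemize}
The update bound always holds. With probability at least $1-\delta$, all answers are correct and all other time bounds hold.

\emph{(b)} Suppose the sequence of updates is fixed in advance, and the queries are chosen adaptively from a fixed set of size at most $e^D$, where $D\ge1$. Then the same guarantees can be achieved with $U(n)=V(\max\{\tau T,\ \epsilon^2\tau n/D\})$.
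\end{theorem}

Part (b) applies to a $k$-Lipschitz $w$ on the sphere with $D=O(d\log(2+k/\epsilon\tau))$. Indeed, round $q$ to a grid of spacing $\min\{1,\epsilon\tau/k\}/\sqrt d$ and normalize it. This changes $\mu_X(q)$ by at most $\epsilon\tau$, which is absorbed by rescaling $\epsilon$.

The proof uses only one property of the hashing schemes. We say $x$ has \emph{level} $j$ for $q$ if $2^{-j-1}<w(x,q)\le2^{-j}$. Given $T\ge1$ and a scale $\nu\in[\tau,1]$, we call $x$ \emph{heavy} if $w(x,q)>T\nu$, and \emph{light} otherwise. Heavy points have levels in $\J=\{j\ge0:2^{-j}>T\tau\}$. If $\J$ is nonempty, then $T<1/\tau$.

\begin{definition}[Isolating schemes]\label{def:iso}
Let $1\le P_j\le T$ for $j\in\J$. The schemes are \emph{$(T,(P_j))$-isolating} if the following holds whenever $\nu\in[\tau,1]$, $\mu_X(q)\le\nu$, and $x\in X$ is heavy of level $j$. Some scheme has $p:=p_g(x,q)\ge1/P_j$ and a load function $f$ with
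\begin{equation}\label{eq:iso}
\frac1n\sum_{y\in X}f(y)\le\frac{pT\nu}{w(x,q)} .
\end{equation}
\end{definition}

\begin{theorem}[General form]\label{thm:general}
For $(T,(P_j))$-isolating schemes of complexity $C$, both parts of Theorem~\ref{thm:main} hold with
\[
U(n)=1+\max_{j\in\J}P_j\min\{1,2^{-j}/\omega\},
\]
where $\omega=\epsilon\tau\sqrt{nT}$ in part (a) and $\omega=\epsilon^2\tau n/D$ in part (b). An empty maximum is $0$.
\end{theorem}
\begin{proof}
For part (a), correctness follows from Lemmas~\ref{lem:accuracy} and~\ref{lem:coupling}, and the time bounds are Lemmas~\ref{lem:init}--\ref{lem:query}. There are at most $K$ subqueries and $4K^2$ coins. The lemmas use $O(K^2)$ events, each failing with probability $O(K^2e^{-L})$. The total is at most $\delta$ when $c_0$ is large. Part (b) is Lemma~\ref{lem:oblivious}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:iso}, Theorem~\ref{thm:general} applies with $9G^2T$ in place of $T$ and with $P_j\le2G^2V(2^{-j})$. Let $z=2^{-j}$ with $j\in\J$, so that $z>\tau T$. If $z\ge\omega$, then $V(z)\le V(\max\{\tau T,\omega\})$. Otherwise $\omega>\tau T$ and $V(z)z/\omega\le V(\omega)$.
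\end{proof}

The data structure is Algorithm~\ref{alg:main}. Define
\[
\omega_0(n)=\tau\sqrt{nT/\Lambda},\qquad\theta_j(n)=\min\{1,2^{-j}/\omega_0(n)\}.
\]
Each $x\in X$ has, for each $j\in\J$, a coin $B_{x,j}$ with a recorded bias $\theta_{x,j}$. The set $S_j=\{x:B_{x,j}=1\}$ is stored in an index $\mathcal I_j$ from Theorem~\ref{thm:sampler} with $P=P_j$. Changes to the indices wait in a first-in first-out job queue. A job on $\mathcal I_j$ takes at most $\kappa P_j$ steps, where $\kappa=\Ot(C)$. We also store $X$ for uniform sampling, and in a list ordered by time of last renewal.

\begin{algorithm}[ht]
\caption{Renew-Hash}\label{alg:main}
\small
\begin{algorithmic}[1]
\Procedure{Discard}{$x$}
\State Drop the coins of $x$, if any; for each $B_{x,j}=1$, queue the deletion of $x$ from $\mathcal I_j$
\EndProcedure
\Procedure{Renew}{$x$}
\State \textsc{Discard}$(x)$, and move $x$ to the back of the list
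\For{$j\in\J$}
\State $\theta_{x,j}\gets\min\{1,2\theta_j(n)\}$, and draw $B_{x,j}\sim\mathrm{Bernoulli}(\theta_{x,j})$
\If{$B_{x,j}=1$} queue the insertion of $x$ into $\mathcal I_j$ \EndIf
\EndFor
\EndProcedure
\Procedure{Initialize}{$X$}
\State Create the indices, call \textsc{Renew} on every point, and finish all jobs
\EndProcedure
\Procedure{InsertX / DeleteX}{$x$}
\State To insert, add $x$ to $X$ and \textsc{Renew}$(x)$; to delete, \textsc{Discard}$(x)$ and remove $x$ from $X$
\State Twice, call \textsc{Renew} on the point at the front of the list
\State Work on the queue for $\lceil96\kappa\sum_jP_j\theta_j(n)\rceil$ steps
\EndProcedure
\Procedure{SubQuery}{$q,\nu$}
\State Finish all jobs, and draw $Y\sim\Poi(\Lambda)$
\For{each of $\Poi(\Lambda T)$ independent uniform draws $x\in X$}
\If{$x$ is light} add $1$ to $Y$ with probability $w(x,q)/(T\nu)$ \EndIf
\EndFor
\For{$j\in\J$}
\State $\lambda_j\gets\Lambda2^{-j}/(n\nu\theta_j(n))$ and $\Delta_j\gets17\Lambda T/\lambda_j$
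\State Let $a_j(x)=\Lambda w(x,q)/(n\nu\theta_{x,j})$ if $x$ is heavy of level $j$, and $a_j(x)=0$ otherwise
\State $Y\gets Y+\mathcal I_j.\textsc{Sample}(q,\Delta_j,\lambda_j,a_j)$
\EndFor
\State Mark each $x\in X$ independently with probability $\rho=\Lambda T/n$\label{line:mark}
\State Call \textsc{Renew} on every marked heavy point, and finish all jobs\label{line:renew}
\State \Return $\nu(Y/\Lambda-1)$
\EndProcedure
\Procedure{Query}{$q$}
\If{$n\le\Lambda T$} \Return $\mu_X(q)$, computed exactly \EndIf
\For{$\nu=1,\frac12,\frac14,\dots,\tau$}
\State $\widehat Z\gets\textsc{SubQuery}(q,\nu)$
\If{$\widehat Z\ge\nu/4$ or $\nu=\tau$} \Return $\widehat Z$ \EndIf
\EndFor
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Correctness of Query}

\subsubsection{From Bounded Variance to Isolation}

\begin{lemma}\label{lem:iso}
The schemes of a $V$-bounded estimator are $(T,(P_j))$-isolating for every $T\ge9G^2V(\tau)$, with $P_j=G^2V(2^{-j-1})$.
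\end{lemma}
\begin{proof}
For $j\in\J$ we have $2^{-j-1}\ge\tau$, so $P_j\le T$. Let $X,q,\nu,x$ be as in Definition~\ref{def:iso}, and put $z=w(x,q)>\nu$. Choose $g$ with $w_g(x,q)\ge z/G$, and put $p=p_g(x,q)$. On the dataset $\{x\}$ we have $z^2V(z)\ge\E[Z^2]\ge z^2/(G^2p)$. Hence $p\ge1/P_j$.

Let $b=\lfloor z/\nu\rfloor$, so that $z/b\in[\nu,2\nu]$. Let $X'$ consist of $b-1$ copies of $X$ and $n$ further copies of $x$. Then $\mu_{X'}(q)\in[\nu,3\nu]$. Let $\beta$ and $\beta'$ be the fractions of $X$ and of $X'$ in the bucket of $q$ under $\mathcal H_g$. On the event $x\sim q$ we have $\beta'\ge\beta$, and the estimator for $X'$ draws a copy of $x$ with probability at least $1/(b\beta')$. When it does, $Z\ge\beta'z/(Gp)$. Therefore
\[
9\nu^2V(\nu)\ \ge\ \E[Z^2]\ \ge\ \frac{z^2}{G^2pb}\E[\beta'\mid x\sim q]\ \ge\ \frac{z\nu}{G^2p}\E[\beta\mid x\sim q].
\]
This gives \eqref{eq:iso} for the conditional load function.
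\end{proof}

\subsubsection{The Ideal Execution}

\begin{lemma}[Biases]\label{lem:bias}
Outside of update operations, $\theta_j(n)\le\theta_{x,j}\le4\theta_j(n)$ for all $x\in X$ and $j\in\J$. In particular $a_j(x)\le\lambda_j$.
\end{lemma}
\begin{proof}
Let $n_x$ be the size of $X$ at the last renewal of $x$. At that time $n_x-1$ points precede $x$ in the list. Each later update moves two of them behind $x$ and changes $n$ by one. So $|n-n_x|\le n_x/2$, and $\theta_j(n_x)$ is within a factor $2$ of $\theta_j(n)$.
\end{proof}

We may assume that the adversary is deterministic. In the \emph{ideal execution}, each subquery draws its final value $Y$ directly from the Poisson law with mean
\begin{equation}\label{eq:mean}
\bar m=\Lambda+\frac{\Lambda}{n\nu}\sum_{x\text{ light}}w(x,q)+\sum_{j\in\J}\sum_{x\in X}a_j(x)B_{x,j}.
\end{equation}
Its coins, operations and answers are independent of the hash functions.

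\begin{lemma}[Exposure]\label{lem:exposure}
Publish the value $Y$ and the marked set of every subquery. Then the ideal execution is a coin process that satisfies the hypothesis of Theorem~\ref{thm:coins}.
\end{lemma}
\begin{proof}
The published values determine the answers. So they determine the operations, the renewals, and all biases and coefficients. We absorb the coins of bias $1$ into $m_t^0$.

Consider a coin $B_i$ of bias less than $1$, belonging to $x$ at level $j$. Call it \emph{exposed} in subquery $t$ if $a_{t,i}>0$. In that case $\theta_j(n)<1$ by Lemma~\ref{lem:bias}, so
\begin{equation}\label{eq:small}
a_{t,i}\le\lambda_j=\frac{\Lambda\omega_0(n)}{n\nu}\le\sqrt{\Lambda T/n}=\sqrt{\rho_t}\le1 .
\end{equation}
Moreover $x$ is heavy, so Line~\ref{line:renew} drops the coin with probability $\rho_t$.

Let $R_t$ be the sum of $\rho_{t'}$ over the exposures $t'\le t$. Since $(1-\rho)e^\rho\le1$, the process $e^{R_t}\mathbf 1[\text{coin not yet dropped}]$ is a nonnegative supermartingale that starts at $1$. If $\sum_ta_{t,i}^2>2L$, then the coin survives the exposure at which $R_t$ first exceeds $L$. By the maximal inequality, this has probability at most $e^{-L}$.
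\end{proof}

We may now use \eqref{eq:coins} for weights determined by the transcript. We will often use its consequence
\begin{equation}\label{eq:crude}
\sum_if_iB_i\le2\sum_if_i\theta_i+\Lambda .
\end{equation}
The remaining lemmas hold outside the failure events counted in the proof of Theorem~\ref{thm:general}.

\begin{lemma}[Accuracy]\label{lem:accuracy}
In the ideal execution every answer is correct, and every subquery has $\mu_X(q)\le\nu$ and $\bar m\le3\Lambda$.
\end{lemma}
\begin{proof}
Consider a subquery with $\mu:=\mu_X(q)\le\nu$. Replacing each coin in \eqref{eq:mean} by its bias gives $\Lambda(1+\mu/\nu)$. Apply \eqref{eq:coins} with weight $a_j(x)$ on each current coin of bias less than $1$. These weights are at most $1$ by \eqref{eq:small}, and $\sum_if_i\theta_i\le\Lambda$. So $|\bar m-\Lambda(1+\mu/\nu)|\le\epsilon\Lambda/16$, and $\bar m\le3\Lambda$. Fact~\ref{fac:conc} with $s=1/\sqrt\Lambda$ gives $|Y-\bar m|\le(3+L)\sqrt\Lambda\le\epsilon\Lambda/16$. Hence
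\[
|\widehat Z-\mu|\le\epsilon\nu/8 .
\]
The condition $\mu\le\nu$ holds at $\nu=1$. If $\widehat Z<\nu/4$, then $\mu\le\nu/2$, so it holds at the next scale too. If $\widehat Z\ge\nu/4$, then $\mu\ge\nu/8$ and the error is at most $\epsilon\mu$. If $\nu=\tau$, the error is at most $\epsilon\tau$.
\end{proof}

\subsubsection{From the Ideal Execution to the Real One}

\begin{lemma}[Coupling]\label{lem:coupling}
The real and ideal executions can be coupled so that they have the same coins, marked sets and answers.
\end{lemma}
\begin{proof}
Take a subquery of the ideal execution with $\mu_X(q)\le\nu$, and a heavy $x\in X$ of level $j$. Choose $p$ and $f$ as in Definition~\ref{def:iso}, by a fixed rule that depends only on $(X,q,\nu,x)$. Then $f$ is determined by the transcript. By \eqref{eq:iso} and $w(x,q)>2^{-j-1}$,
\[
\sum_{y\in X}f(y)\le\frac{2p\Lambda T}{\lambda_j\theta_j(n)} .
\]
We claim that $\sum_{y\in S_j}f(y)\le p\Delta_j$. This is immediate if $\theta_j(n)=1$. Otherwise $\lambda_j\le1$, as in \eqref{eq:small}. Also $pT\ge1$. So \eqref{eq:crude} and Lemma~\ref{lem:bias} give
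\begin{equation}\label{eq:load}
\sum_{y\in S_j}f(y)\le\frac{16p\Lambda T}{\lambda_j}+\Lambda\le p\Delta_j .
\end{equation}

Now condition on the whole ideal execution. The hash functions are independent of it. By Theorem~\ref{thm:sampler}(ii) and a union bound, in every subquery each heavy point of level $j$ that lies in $S_j$ is covered.

In a subquery where this covering holds, Theorem~\ref{thm:sampler}(i) and Poisson thinning show that the real $Y$ has law $\Poi(\bar m)$, given the past and the hash functions. So we can let the real execution use the ideal values of $Y$, the marks and the coins until the covering first fails. Outside the failure events, it never does.
\end{proof}

\subsection{Running Time}

By the choice of $\omega_0$, we have $\sum_jP_j\theta_j(n)=\Ot(U(n))$.

\subsubsection{Initialization Time}
\begin{lemma}\label{lem:init}
\textsc{Initialize} takes time $\Ot((nU(n)+\epsilon^{-2}T)C)$.
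\end{lemma}
\begin{proof}
Creating the indices and the coins takes time $\Ot(TC+n)$. Apply \eqref{eq:crude} with weight $P_j/T$ on each initial coin of level $j$. It shows that the jobs take at most $4\kappa n\sum_jP_j\theta_j(n)+\kappa T\Lambda$ steps.
\end{proof}

\subsubsection{Maintenance Time}
\begin{lemma}\label{lem:update}
Every update takes time $\Ot(U(n)C)$. After each update, at most $2\kappa T\Lambda$ steps of work remain in the queue.
\end{lemma}
\begin{proof}
The first claim holds by construction. For the second, fix an interval of updates. An update that ends with $n$ points creates or drops at most six coins of level $j$. By Lemma~\ref{lem:bias}, each has bias at most $8\theta_j(n)$.

Give a coin of level $j$ weight $P_j/(2T)$ if these updates create it, and a further $P_j/(2T)$ if they drop it. The work they add to the queue is at most $2\kappa T\sum_if_iB_i$. By \eqref{eq:crude}, this is at most
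\[
2\kappa T\Lambda+\sum_{\text{updates in the interval}}96\kappa\sum_jP_j\theta_j(n).
\]
Apply this to the interval since the queue was last empty. The last sum is at most the work performed in that interval. Subqueries leave no jobs behind, so the claim follows.
\end{proof}

\subsubsection{Query Time}
\begin{lemma}\label{lem:query}
\textsc{Query} takes time $\Ot(\epsilon^{-2}TC)$.
\end{lemma}
\begin{proof}
An exact computation takes time $O(\Lambda TC)$. Otherwise there are at most $1+\log_2(1/\tau)$ subqueries, and we show that each takes time $\Ot(\Lambda TC)$.

The pending jobs are bounded by Lemma~\ref{lem:update}. The calls to \textsc{Sample} are bounded by Theorem~\ref{thm:sampler}(iii), because $P_j\le T$, $\lambda_j\Delta_j=17\Lambda T$ and $\sum_{x\in S_j}a_j(x)\le\bar m\le3\Lambda$. We implement Line~\ref{line:mark} by drawing a binomial number of distinct uniform points. By Fact~\ref{fac:conc}, there are $O(\Lambda T)$ uniform draws and marked points.

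Finally, $\mu_X(q)\le\nu$ implies that at most $n/T$ points are heavy. So $O(\Lambda)$ heavy points are marked, again by Fact~\ref{fac:conc}. Renewing one of them takes time $\Ot(TC)$.
\end{proof}

\subsection{Updates Fixed in Advance}

\begin{lemma}\label{lem:oblivious}
Part (b) of Theorem~\ref{thm:general} holds.
\end{lemma}
\begin{proof}
Use $\omega_0(n)=\tau n/(\Lambda D)$ and omit Lines~\ref{line:mark} and~\ref{line:renew}. Lemma~\ref{lem:bias} still holds, and $\lambda_j\le1/D$ whenever $\theta_j(n)<1$. The coins are now independent, with biases and lifetimes fixed in advance.

For fixed weights, Fact~\ref{fac:conc} with $s=\epsilon/32$ gives \eqref{eq:coins}. This suffices for Lemmas~\ref{lem:init} and~\ref{lem:update}. With $u=L+D$, it gives \eqref{eq:coins} with $\Lambda D$ in place of $\Lambda$, except with probability $2e^{-L-D}$. So we can take a union bound over all states of $X$, all $e^D$ queries, all scales and all $x\in X$.

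In Lemma~\ref{lem:accuracy}, use the weights $Da_j(x)\le1$ and divide by $D$. This gives the same estimate as before. In \eqref{eq:load} the additive term becomes $\Lambda D\le p\Lambda T/\lambda_j$, so that bound also holds. The rest of the analysis is unchanged.
\end{proof}

\section{Faster Queries for Log-Convex Functions}\label{sec:convex}

Definition~\ref{def:iso} lets each level use its own schemes. Say that $w$ is \emph{$M$-scale-free at all exponents} if for each $\beta\in(0,1]$ there are $G$ schemes of complexity $C$ with
\[
w^\beta/M\le\max_gp_g\le Mw^\beta .
\]

\begin{theorem}\label{thm:scale}
Let $w$ be $M$-scale-free at all exponents, and let $\alpha\in[1/4,1)$. Fully adaptive PSE can be solved with query time $\Ot(\epsilon^{-2}M^2\tau^{-\alpha}C)$ and worst-case update time $\Ot(M\tau^{-(1-\sqrt\alpha)^2}C)$. Whenever $n\ge\epsilon^{-2}\tau^{-1}$, the update time is $\Ot(M\tau^{-u(\alpha)}C)$, where
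\[
u(\alpha)=\frac{(1-\alpha)^2}{2(1+\alpha)} .
\]
\end{theorem}
\begin{proof}
Take $T=2M^2\tau^{-\alpha}$. For $j\in\J$ write $2^{-j}=\tau^\chi$, so that $0\le\chi<1-\alpha$. For this level use the schemes with $\beta=1-\alpha/(1-\chi)$. Put
\[
\psi(\chi)=\chi\beta=1+\alpha-(1-\chi)-\frac{\alpha}{1-\chi}\le(1-\sqrt\alpha)^2\le\alpha,
\qquad P_j=2M\tau^{-\psi(\chi)}\le T .
\]
Let $x$ have level $j$ and weight $z$, and choose the scheme that maximizes $p=p_g(x,q)$. Then $p\ge z^\beta/M\ge1/P_j$. If $\mu_X(q)\le\nu$, Jensen's inequality bounds the average unconditional load by $M\nu^\beta$. This is at most $pT\nu/z$, because $(z/\nu)^{1-\beta}\le\tau^{-\alpha}$. So the schemes of all levels together are isolating, and Theorem~\ref{thm:general} gives the first two bounds.

If $n\ge\epsilon^{-2}\tau^{-1}$, then $\omega\ge\tau^{\chi_0}$ with $\chi_0=(1-\alpha)/2$. So the update exponent is at most the maximum of $\psi(\chi)-\max\{0,\chi-\chi_0\}$. The derivative $\psi'(\chi)=1-\alpha/(1-\chi)^2$ is at most $1$, and it is nonnegative on $[0,\chi_0]$. Hence the maximum is $\psi(\chi_0)=u(\alpha)$.
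\end{proof}

\begin{corollary}\label{cor:convex}
Let $w(x,q)=e^{\phi(\langle x,q\rangle)}$ on the unit sphere of $\mathbb R^d$, where $\phi:[-1,1]\to(-\infty,0]$ is convex with Lipschitz constant $k=O(\log(1/\tau))$. Then Theorem~\ref{thm:scale} applies with $M=\tau^{-o(1)}$ and $C=d\tau^{-o(1)}$. In particular, for $n\ge\epsilon^{-2}\tau^{-1}$, the query and update exponents can be $(1/4,\,9/40)$ or $(1/2,\,1/12)$.
\end{corollary}
\begin{proof}
We use \cite[Theorem 6.2]{cs17} in the following form. On a subset of $\mathbb R^d$ of diameter $O(\sqrt{\log(1/\tau)})$, for each $\beta\in(0,1]$, there is a scheme of complexity $d\tau^{-o(1)}$ whose collision probability is within a factor $\tau^{-o(1)}$ of $e^{-\beta\|x-q\|^2}$.

As in \cite{cs19}, we approximate $\phi$ by a maximum of simple functions. For each integer $s$ with $|s|\le k+1$, let $\ell_s$ be the highest line of slope $s$ that lies below $\phi$ on $[-1,1]$. Rounding a subgradient to the nearest integer shows that $\phi-1\le\max_s\ell_s\le\phi$. Let $\sigma=1$ if $s\ge0$ and $\sigma=-1$ otherwise. Then
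\[
e^{\ell_s(\langle x,q\rangle)}=e^{\ell_s(\sigma)}e^{-|s|\,\|x-\sigma q\|^2/2},\qquad \ell_s(\sigma)\le0 .
\]
With probability $e^{\beta\ell_s(\sigma)}$, scheme $s$ applies the Gaussian scheme to $\sqrt{|s|/2}\,x$ and $\sqrt{|s|/2}\,\sigma q$. Otherwise it lets nothing collide. These $O(k+1)$ schemes have the required collision probabilities.
\end{proof}

For these functions, Adam-Hash with the estimator of \cite{cs19} has exponents $(1/2,1/2)$ and an additional factor $d$.

\section{Lower Bound}\label{sec:lower}

A \emph{black-box} data structure is told $V$ and the numerical parameters. It receives each data point and each query as a fresh handle that carries no information. On handles it has received, it may call $w(\cdot,\cdot)$, the collision probability $p(\cdot,\cdot)$, and the functions $h_r,h_r'$ of an independent sequence of pairs drawn from the scheme. We count only these calls. Renew-Hash and the estimators of \cite{cs17,cs19} are of this kind.

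\begin{theorem}[Lower bound]\label{thm:lower}
Let $T,U\ge1$. Let $m$ be an integer with $1\le m\le\sqrt{n/T}/400$ and $z:=2\tau n/m\le1$. Suppose a black-box data structure has the following guarantees for every $V$-bounded HBE with $G=1$, every dataset of size $n$, and every adaptive sequence of at most $n$ queries from a fixed set of size $3^m$.
\begin{itemize}
\item Preprocessing makes at most $nU$ calls in expectation.
\item Each query makes at most $T$ calls in expectation.
\item Each query with $\mu_X(q)\ge\tau$ is answered within a factor $1\pm0.01$ with probability at least $0.99$.
\end{itemize}
Then $U\ge V(z)/512$.
\end{theorem}
\begin{proof}
Suppose that $U<V(z)/512$. We run the attack below for $Q=1000m^2\le n$ rounds. It maintains $m$ scores, each of which ends at most $4\sqrt Q+2\le6\sqrt Q$. By Lemma~\ref{lem:drift}, their expected sum is at least $Q/5$. Hence $\sqrt Q\le30m$, a contradiction.
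\end{proof}

The largest allowed $m$ gives $U=\Omega(V(\tau\sqrt{nT}))$ whenever $n\ge400^2T$ and $\tau\sqrt{nT}\le1/1600$. A dataset can be built by $n$ insertions, so the bound also applies to amortized update time. For $\epsilon=0.01$ this matches Theorem~\ref{thm:main}(a) up to logarithmic factors. For $2\le D\le\sqrt{n/T}/200$, the choice $m=\lfloor D/2\rfloor$ matches part (b) in the same way, provided that $z\le1$.

\subsection{The Instance and the Attack}

Put $p=4/V(z)$, so that $pU<1/128$. The universe consists of special points $x_1,\dots,x_m$, a blank point $\bot$, and queries $q_c$ for $c\in\{-1,0,1\}^m$. Set $w(x_i,q_c)=z(3+c_i)/4$, and let $w$ be $0$ on all other pairs. The function $h'$ is $1$ on queries and $2$ elsewhere. The function $h$ is $1$ on each $x_i$ independently with probability $p$, and is $0$ in all other cases.

\begin{lemma}
This estimator is $V$-bounded.
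\end{lemma}
\begin{proof}
Let a fraction $\eta$ of a dataset be special, and let the query be some $q_c$. Then $\mu\in[\eta z/2,\eta z]$. The bucket holds a fraction $\beta\le\eta$ of the dataset, with $\E[\beta]=p\eta$, and $Z\le\beta z/p$. So $\E[Z^2]\le\eta^2z^2/p\le\mu^2V(z)\le\mu^2V(\mu)$.
\end{proof}

The dataset has $m$ groups of $s=\lfloor n/m\rfloor$ positions. Group $i$ holds $x_i$ at an independent uniform position. All other positions, including those outside the groups, hold $\bot$. With $\bar c=\frac1m\sum_ic_i$, we have $\mu_X(q_c)=\tau(3+\bar c)/2\in[\tau,2\tau]$.

Every index $i$ starts \emph{active}, with score $0$. Round $t$ proceeds as follows.
\begin{enumerate}
\item Draw $b_t$ uniformly from $[-1,1]$, and draw independent signs $\xi_{t,1},\dots,\xi_{t,m}$ of mean $b_t$.
\item Query $q_{c_t}$, where $c_{t,i}=\xi_{t,i}$ for active $i$ and $c_{t,i}=0$ otherwise. Let $y_t$ be $2\widehat Z/\tau-3$, clipped to $[-1,1]$.
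\item Add $y_t(\xi_{t,i}-b_t)$ to the score of each active $i$. Deactivate $i$ if its score exceeds $4\sqrt Q$.
\end{enumerate}
The accuracy guarantee gives $\E|y_t-\bar c_t|\le0.04+0.02=0.06$.

\subsection{Analysis of the Attack}

\begin{lemma}[Most indices stay active]\label{lem:active}
The expected fraction of indices that are ever deactivated is less than $1/2$.
\end{lemma}
\begin{proof}
Fix $i$. The \emph{blank run} uses the same randomness as the real run, but has $\bot$ in place of $x_i$. Given the $b_t$, its calls and answers are independent of the position of $x_i$, the bits $h_r(x_i)$, and the signs $\xi_{t,i}$. By Kolmogorov's inequality, $i$ is deactivated in the blank run with probability at most $1/16$.

The two runs agree until a call is answered differently. We say that such a call \emph{reveals} $x_i$. Charge each call whose first argument lies in group $i$ an amount $p/s$ during preprocessing, and $1/s$ afterwards. No query handle exists during preprocessing, so $x_i$ can then be revealed only through $h_r(x_i)=1$. Hence, given the calls of the blank run, each of them reveals $x_i$ with probability at most its charge.

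It follows that with probability at most $1/8$, the point $x_i$ is revealed while the cumulative charge, including the revealing call, is at most $1/8$. If it is revealed later, then the total charge $\Gamma_i$ of group $i$ in the real run exceeds $1/8$. Since $s\ge n/(2m)$,
\[
\frac1m\sum_i\Pr[\Gamma_i>1/8]\le\frac{8(pnU+QT)}{ms}\le16\Big(pU+\frac{QT}{n}\Big)\le\frac14 .
\]
So the average probability of deactivation is at most $1/16+1/8+1/4<1/2$.
\end{proof}

\begin{lemma}[Scores grow]\label{lem:drift}
Each round increases the expected sum of the scores by at least $1/5$.
\end{lemma}
\begin{proof}
We use the standard fingerprinting identity; see \cite{su15}. Condition on everything before round $t$, and let $g(b)=\E[y_t\mid b_t=b]$. The answer depends on $b_t$ only through $c_t$, so $g$ is a polynomial. A sign $\xi$ has probability $(1+b\xi)/2$, whose logarithmic derivative is $(\xi-b)/(1-b^2)$. Differentiating and then integrating by parts gives
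\[
\E\Big[y_t\sum_{i\text{ active}}(\xi_{t,i}-b_t)\Big]=\frac12\int_{-1}^1(1-b^2)g'(b)\,db=2\E[b_ty_t].
\]
Now remove the conditioning. The quantity $\E[b_t\bar c_t]$ is one third of the expected active fraction, so it is at least $1/6$ by Lemma~\ref{lem:active}. Hence $2\E[b_ty_t]\ge1/3-0.12>1/5$.
\end{proof}

\section{Conclusion}

Renew-Hash makes a hashing-based estimator robust to adaptive queries and updates, with no overhead in the dimension and with updates polynomially faster than those of Adam-Hash. For constant accuracy, its update cost $V(\tau\sqrt{nT})$ is optimal among black-box constructions, up to logarithmic factors. The lower bound does not restrict algorithms that exploit the geometry of a particular kernel. At full strength it also needs exponentially many possible queries. We leave open whether the bound of Theorem~\ref{thm:main}(b) can be achieved against adaptive updates.

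\end{document}
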